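# Tractable context-specific models without small decomposable covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that decomposability does not account for tractable inference in context-specific models. We construct CStrees on $p$ binary variables, with at most four parents each, for which exact inference takes $p^{1+o(1)}$ additions and multiplications. Yet every decomposable context-specific model containing them has at least $\exp\exp\big((1-o(1))\sqrt{\ln p\,\ln\ln p}\big)$ parameters, even if its variable order may depend on the context. We prove that this rate is optimal up to the constant in the inner exponent. We also show that the cost of subtraction-free inference in any CStree is polynomially equivalent to the size of the smallest balanced staged tree model containing it, once arbitrary event trees are allowed.

## 1. Introduction

A discrete graphical model describes a joint distribution by a few small tables. To compute its marginal probabilities, one triangulates the graph, which places the model inside a decomposable one, and runs the junction tree algorithm [LS88]. The cost is essentially the number of parameters of this decomposable cover. For graphical models the method is close to optimal. This is known for general algorithms under complexity assumptions [CSH08, KBG10], and it holds unconditionally for algorithms that only add and multiply (Example 2.3; compare [ACMS20]).

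Context-specific independence was introduced in large part to make inference faster [BFGK96, PZ03]. CStrees [DS22] encode such independence, and Alexandr, Duarte and Vill [ADV24] identified the balanced CStrees as the context-specific counterpart of decomposable models. They showed that these *decomposable CSmodels* inherit the algebra of decomposable graphical models. We ask whether they also inherit their role in inference. If inference in a CStree is fast, must the model lie in a small decomposable one?

Let $\operatorname{circ}(\mathcal T)$ be the size of the smallest subtraction-free circuit for exact inference in a CStree $\mathcal T$. Let $\operatorname{dec}(\mathcal T)$ be the least number of parameters of a decomposable cover. We interpret this generously: a cover may be any balanced staged tree that asks for one variable at a time, with stages of any shape and an order that depends on earlier answers. Our main theorem gives a negative answer.

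**Theorem 1.1.** *For infinitely many $p$ there is a CStree $\mathcal T$ on $p$ binary variables, each depending on at most four earlier ones, such that*
$$\operatorname{circ}(\mathcal T)\le p^{1+o(1)}\qquad\text{and}\qquad \ln\operatorname{dec}(\mathcal T)\ge \exp\big((1-o(1))\sqrt{\ln p\,\ln\ln p}\big).$$

Thus inference takes almost linear time, while every decomposable cover exceeds all quasi-polynomial bounds. The lower bound also applies to recursive conditioning and AND/OR search with dynamic ordering and caching (Remark 4.5). The next theorem shows that this unusual rate is the true one.

**Theorem 1.2.** *For CStrees on $p\ge2$ variables with a bounded number of states and stage-defining contexts of bounded size,*
$$\ln\operatorname{dec}(\mathcal T)\le\exp\Big(O\big(\sqrt{\ln p\,\ln\ln \operatorname{circ}(\mathcal T)}\big)\Big).$$
*Without a bound on the contexts, there are binary CStrees with $\operatorname{circ}(\mathcal T)=O(p^{4/3})$ and $\operatorname{dec}(\mathcal T)\ge 2^{\Omega(p^{1/3})}$.*

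Hence, for short contexts and circuits of polynomial size, the largest possible order of $\ln\ln\operatorname{dec}(\mathcal T)$ is exactly $\sqrt{\ln p\,\ln\ln p}$. The obstruction lies in asking for one variable at a time. Let $\operatorname{bal}(\mathcal T)$ be the least number of parameters of a balanced staged tree model containing $\mathcal M(\mathcal T)$, with no restriction on the events at its vertices.

**Theorem 1.3.** *Every CStree satisfies $\operatorname{bal}(\mathcal T)\le2\operatorname{circ}(\mathcal T)$ and $\operatorname{circ}(\mathcal T)=O(\operatorname{bal}(\mathcal T)^2)$.*

The closest previous work is in knowledge compilation. Beame, Li, Roy and Suciu [BLRS17] separate deterministic decomposable circuits from those that branch on variables. Their examples are individual Boolean functions. Here the circuit must work for all parameter values of a model specified by independence statements alone, and for DAG models this requirement rules out any superpolynomial separation. Amarilli, Capelli, Monet and Senellart [ACMS20] prove treewidth lower bounds for monotone formulas of bounded arity and degree. Context-specific savings come from variables of high degree, which their bounds exclude.

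The paper is organized as follows. Section 2 contains background on staged trees and circuits. Section 3 describes balanced staged trees combinatorially and proves Theorem 1.3. Section 4 contains the two separations. Section 5 proves the upper bound in Theorem 1.2.

## 2. Preliminaries

### 2.1. Notation

The variable $X_i$, $i\in[p]$, has $d_i\ge2$ states, and $\mathcal R$ is the set of joint outcomes. We identify variables with their indices. A *context* $c$ is a partial assignment, viewed as a set of literals $X_i=a$, and $\operatorname{supp}c$ is its set of variables. Two contexts are *compatible* if their union is a context. A context *meets* a set of variables if its support does. We write $\mathbf 1_c$ for the indicator of the outcomes $\mathbf x\supseteq c$.

### 2.2. Staged trees and covers

A *staged tree* on $\mathcal R$ is a rooted tree whose leaves are identified with $\mathcal R$ and whose inner vertices are partitioned into *stages*. The edges leaving each vertex of a stage $S$ carry the same distinct labels $\xi_{S,a}$, at least two in number. We assume that no root-to-leaf path meets a stage twice. The *size* of the tree is its number of labels. Its *model* consists of the distributions obtained by giving the labels positive values that sum to one in each stage and multiplying along paths.

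The interpolating polynomial $t(v)$ is the sum, over all paths from $v$ to a leaf, of the product of their labels. The tree is *balanced* if $t(va)t(wa')=t(va')t(wa)$ for all $v,w$ in a common stage and all $a,a'$. Here $va$ denotes the child of $v$ along the edge with index $a$.

A staged tree is *sequential* if each stage asks for the value of one variable, with one label per value, and each root-to-leaf path asks for each variable once. A *CStree* is a sequential tree with the fixed order $X_1,\dots,X_p$ in which each stage consists of all vertices of its level that extend some context, its *stage-defining context*. A *decomposable CSmodel* is the model of a balanced CStree.

For a CStree $\mathcal T$, let $\mathcal F$ consist of the contexts $\rho\cup\{X_i=a\}$, where $\rho$ defines a stage asking for $X_i$. We write $\theta_c$ for the label belonging to $c\in\mathcal F$. The distributions in $\mathcal M(\mathcal T)$ are then $f(\mathbf x)=\prod_{c\in\mathcal F,\,c\subseteq\mathbf x}\theta_c$.

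**Definition 2.1.** A staged tree *covers* $\mathcal T$ if its model contains $\mathcal M(\mathcal T)$. A *decomposable cover* is a balanced sequential cover. The least sizes of a balanced cover and of a decomposable cover are $\operatorname{bal}(\mathcal T)$ and $\operatorname{dec}(\mathcal T)$.

Every decomposable CSmodel containing $\mathcal M(\mathcal T)$, in any variable order, is a decomposable cover. So is every decomposable graphical model containing it.

### 2.3. Inference circuits

The *network polynomial* [Da03] of $\mathcal T$ is
$$Z_{\mathcal T}=\sum_{\mathbf x\in\mathcal R}\ \prod_{i\in[p]}\lambda_{i,x_i}\prod_{c\in\mathcal F,\ c\subseteq\mathbf x}\theta_c .$$
Setting the $\lambda_{i,a}$ to $0$ or $1$ gives the probability of any context. A *circuit* for $\mathcal T$ computes this polynomial from the indeterminates and the constants $0,1$ by binary sum and product gates. Its size is its number of gates, inputs included, and $\operatorname{circ}(\mathcal T)$ is the least size. We discard gates that compute $0$ or do not feed the output.

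A *parse tree* is obtained by unfolding the circuit from the output, keeping one input of each sum gate and both inputs of each product gate. All coefficients of $Z_{\mathcal T}$ are $1$, so parse trees correspond bijectively to outcomes. We say that $\mathbf x$ *uses* the gates of its parse tree. Let $\rho_g$ be the set of literals common to all outcomes that use $g$. The next lemma is a standard exchange argument [JS82].

**Lemma 2.2.** *Each gate $g$ has a scope $U_g\subseteq[p]$ such that every parse subtree at $g$ has one $\lambda$-leaf for each $i\in U_g$ and no other $\lambda$-leaves. Sum gates have nonempty scope. If $U_g\neq\varnothing$, then $g$ occurs at most once in a parse tree. If moreover $\mathbf x$ uses $g$ and $c\in\mathcal F$ satisfies $c\subseteq\mathbf x$, then $\operatorname{supp}c\setminus\operatorname{supp}\rho_g$ lies in $U_g$ or in its complement.*

*Proof.* A subtree at $g$ can be exchanged for any other, and the result again has one $\lambda$-leaf per variable. This gives the scope and excludes repetitions. Changing the choice at a sum gate of empty scope would give two parse trees for one outcome.

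Suppose the leaf $\theta_c$ lies below $g$ in the parse tree of $\mathbf x$. Insert this subtree into the parse tree of any $\mathbf x'$ that uses $g$. The resulting outcome contains $c$, so $\mathbf x'$ agrees with $c$ outside $U_g$. Thus the literals of $c$ outside $U_g$ belong to $\rho_g$. The other case is symmetric. ∎

**Example 2.3.** Let $\mathcal T$ represent a DAG and have a circuit of size $s$. By Lemma 2.2, $\operatorname{supp}\rho_g$ separates $U_g$ from its complement in the moral graph. If this separator has more than $s$ joint states, then less than a fraction $1/s$ of the outcomes use $g$. So some parse tree avoids all such gates. It supplies balanced separators with at most $s$ states for every weighting of the variables. The usual recursion [RS95] then gives a triangulation with $s^{O(1)}$ states. Hence $\operatorname{dec}\le\operatorname{circ}^{O(1)}$ for DAG models.

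## 3. Combinatorial properties of balanced staged trees

### 3.1. Stage graphs

We compress a balanced tree to a graph with one node per stage. The construction is related to the nested factorizations of [GS18] and to selective sum-product networks [PGD14].

**Definition 3.1.** A *stage graph* is an acyclic system of nodes, some of which are roots. Each node $n$ has at least two options $a$, and each option has a set $\operatorname{ch}(n,a)$ of children. A *run* visits the roots, chooses an option at each visited node, and visits the children of that option. We require that each node is visited by some run and that no run visits a node twice. Put
$$Z_n=\sum_a\xi_{n,a}\prod_{n'\in\operatorname{ch}(n,a)}Z_{n'}.$$
The *polynomial* of the graph is the product of the $Z_n$ over its roots.

**Proposition 3.2.** *The polynomials of stage graphs are exactly the polynomials $t(\mathrm{root})$ of balanced staged trees. Nodes correspond to stages, and runs to leaves.*

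*Proof.* Take a balanced tree and a vertex $v$ in a stage $S$. Write $t(va)=g_vh_{v,a}$, where $g_v$ is the greatest common divisor of the $t(va)$ in $\mathbb Z[\xi]$. Then
$$t(v)=g_v\sum_a\xi_{S,a}h_{v,a}.$$
The sum is irreducible, since it is linear in the $\xi_{S,a}$ with coprime coefficients that do not involve them. Balancedness says that the vectors $(t(va))_a$ for $v\in S$ are proportional. Hence $h_{v,a}$, taken with positive sign, depends only on $S$ and $a$. Call the sum $Z_S$.

By induction from the leaves, every $t(v)$ and every $h_{v,a}$ is a product of polynomials $Z_{S'}$. The factors of $h_{v,a}$ define $\operatorname{ch}(S,a)$, and those of $t(\mathrm{root})$ define the roots. Degrees decrease from a node to its children. The monomials of $t(\mathrm{root})$ are distinct, use each stage at most once, and together use all stages. So we have a stage graph whose runs are the leaves.

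Conversely, unfold a stage graph by keeping a list of pending nodes and always resolving the first. Then $t(v)$ is the product of the $Z_n$ over the pending nodes. Within a stage, $t(va)$ is therefore a factor depending only on $v$ times a factor depending only on $a$. So the tree is balanced. ∎

Let $\mathbf 1_{n,a}$ indicate the outcomes whose run chooses $a$ at $n$, and let $\mathcal L$ be the span of these functions. It contains the constants. The first assertion below is the log-linearity of balanced trees [DG20].

**Lemma 3.3.** *The model of a balanced tree consists of the positive distributions $f$ with $\ln f\in\mathcal L$. The tree covers $\mathcal T$ if and only if $\mathbf 1_c\in\mathcal L$ for all $c\in\mathcal F$.*

*Proof.* Given any positive labels, replace $\xi_{n,a}$ by $\xi_{n,a}Z_n^{-1}\prod_{n'\in\operatorname{ch}(n,a)}Z_{n'}$. The new labels sum to one at each node, and the weights of all runs are divided by the same constant. This proves the first assertion.

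As the parameters of one stage of $\mathcal T$ range over the open simplex, their logarithms lie in no affine hyperplane. So the functions $\ln f$ with $f\in\mathcal M(\mathcal T)$ have the same span as the $\mathbf 1_c$. ∎

*Proof of Theorem 1.3.* Given a circuit, take its sum gates as nodes and their two inputs as options. The children of an option are the sum gates reached from it through product gates only. The roots are obtained in the same way from the output. By Lemma 2.2 this is a stage graph whose runs are the outcomes. The number of leaves $\theta_c$ in a parse tree is an affine function of the $\mathbf 1_{n,a}$, and it equals $\mathbf 1_c$. So we obtain a balanced cover with two labels per sum gate.

Conversely, take the stage graph of a balanced cover of size $N$. Let $\varphi$ be the indicator of a literal or of a context in $\mathcal F$. Then $\varphi=\sum w_{n,a}\mathbf 1_{n,a}$ for some real weights. Let $\mu_n$ be the least weight of a partial run starting at $n$, and put
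$$w'_{n,a}=w_{n,a}-\mu_n+\sum_{n'\in\operatorname{ch}(n,a)}\mu_{n'}\ \ge 0.$$
Since $\min\varphi=0$, telescoping gives $\varphi=\sum w'_{n,a}\mathbf 1_{n,a}$. Each $w'_{n,a}$ is the difference of the values of $\varphi$ on two runs that differ only at and below $n$. So $w'_{n,a}\in\{0,1\}$.

Substitute for $\xi_{n,a}$ the product of those $\lambda$'s and $\theta$'s whose indicators have $w'_{n,a}=1$. The recursion of Definition 3.1 now computes $Z_{\mathcal T}$ with $O(N(N+|\mathcal F|))$ gates. Finally, $|\mathcal F|\le2\dim\mathcal M(\mathcal T)\le2N$. ∎

### 3.2. Junction graphs

For a sequential tree, each node $n$ has a *pivot* variable $y_n$, whose values are its options. As in Lemma 2.2, all partial runs from $n$ ask for the same set $U_n$ of variables, the *scope* of $n$. The scopes of the roots partition $[p]$, and the scopes in each $\operatorname{ch}(n,a)$ partition $U_n\setminus\{y_n\}$. We call such a stage graph a *junction graph*. These are AND/OR search graphs in the sense of [DM07], with a dynamic variable order. Every junction graph unfolds to a balanced sequential tree.

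A path from a root to $n$ determines a *path context* $\tau$, and every outcome extending $\tau$ visits $n$. A variable is *remembered* at $n$ if it has the same value in all outcomes that visit $n$. A remembered variable is thus assigned by every path context of $n$.

**Lemma 3.4.** *Let $J$ be a junction graph.*

1. *Suppose $J$ covers $\mathcal T$. If $c\in\mathcal F$ meets $U_n$ and is compatible with a path context of $n$, then every variable of $c$ lies in $U_n$ or is remembered at $n$.*
2. *Suppose each node $n$ has a single path context $\tau_n$, and every $c\in\mathcal F$ that meets $U_n$ and is compatible with $\tau_n$ has support in $U_n\cup\operatorname{supp}\tau_n$. Then $J$ covers $\mathcal T$.*

*Proof.* (1) The outcomes visiting $n$ form a product $\mathcal R_{U_n}\times B$, where $\mathcal R_{U_n}$ is the set of all assignments to $U_n$. On this product each $\mathbf 1_{n',a}$ depends on only one factor. So $\mathbf 1_c$ is a sum of a function on $\mathcal R_{U_n}$ and a function on $B$. It is also the product of a nonconstant indicator on $\mathcal R_{U_n}$ and an indicator on $B$. The latter must therefore be constant, and compatibility shows that it equals $1$.

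(2) Let $c\subseteq\mathbf x$. By the hypothesis, the nodes visited by $\mathbf x$ with pivots in $\operatorname{supp}c$ lie on one path. Hence $\mathbf 1_c$ is the sum of the $\mathbf 1_{n,a}$ with $y_n\in\operatorname{supp}c$ and $c\subseteq\tau_n\cup\{y_n=a\}$. ∎

## 4. Tractable CStrees with large decomposable covers

### 4.1. Setup

Fix integers $b\ge2$ and $L\ge1$, and put $K=b^L$. All variables are binary. A *wire* is one variable. A *switch* is a pair of variables; it is *open* in the state $00$ and *closed* in its other three states. Wires and switches are called *sites*. Their variables come first in the order and are independent, with one stage each.

Sites are joined by two kinds of *links*:

- A *bridge* consists of a switch and two wires. It is active when the switch is closed.
- A *tap* consists of a switch and one wire. It is active when the switch is open.

Each link $e$ has its own variable $W_e$, placed after all sites. A stage-defining context for $W_e$ fixes the state of the switch of $e$. If $e$ is active in that state, it also fixes the wires of $e$. Any system of sites and links thus defines a CStree in which each variable depends on at most four others.

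**Definition 4.1.** A *cable* of level $\ell$ has $m=b^\ell$ input wires and $m$ output wires. A cable of level $0$ is a single wire, which is both its input and its output. For $\ell\ge1$, a *stack* is a disjoint union of $b$ cables of level $\ell-1$, with inputs and outputs each numbered consecutively from $1$ to $m$. A cable of level $\ell$ consists of:

- stacks numbered $0,\dots,m$, switches $S_1,\dots,S_m$, and new wires $v_1,\dots,v_m$;
- for all $t,i\in[m]$, a bridge with switch $S_t$ between output $i$ of stack $t-1$ and input $i$ of stack $t$;
- for all $t\in[m]$, a tap with switch $S_t$ and wire $v_t$.

Its inputs $u_1,\dots,u_m$ are those of stack $0$, and its outputs are $v_1,\dots,v_m$.

The CStree $\mathcal T_{b,L}$ consists of one cable of level $L$ and one further switch, which has a bridge between $v_i$ and $u_i$ for each $i\in[K]$.

**Example 4.2.** Suppose $S_t$ is the first open switch of a cable. Its bridges are inactive, and so are the taps of $S_1,\dots,S_{t-1}$. Hence no active link of the cable joins the part before $S_t$ to the rest or to the outputs. If no switch is open, all taps are inactive. So every outcome breaks the cable in one of $m+1$ ways. The circuit will record only where the break is. A sequential tree that finds a switch closed also learns something about its state, and it will be forced to remember this.

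If a cable of level $\ell$ has $p_\ell$ variables, then $p_0=1$ and $p_\ell=(m+1)b\,p_{\ell-1}+m^2+4m$. Since $b\,p_{\ell-1}\ge m$, we get $b^{\ell+1}\le p_\ell/p_{\ell-1}\le b^{\ell+4}$. The number $p$ of variables of $\mathcal T_{b,L}$ therefore satisfies
$$b^{L^2/2}\le p\le3\,b^{L(L+9)/2}.\tag{1}$$

### 4.2. A small circuit

**Proposition 4.3.** $\operatorname{circ}(\mathcal T_{b,L})=O(pK^{7b})$, *with an absolute implied constant.*

*Proof.* Give each state of a site the weight $\omega$, the product of the $\lambda$'s and $\theta$'s of its literals. Summing out $W_e$ turns each link into a factor that depends on its switch and wires. This factor does not depend on the wires when the link is inactive. All weights and factors together cost $O(p)$ gates.

For a cable, let $F(\mathbf u,\mathbf v)$ be the product of its weights and factors, summed over all its sites except the inputs and outputs. At level $0$ we treat the input and output as two copies and put $F(u,v)=\omega(v)\mathbf 1[u=v]$. Let $D=K^b$. We construct by induction a decomposition
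$$F(\mathbf u,\mathbf v)=\sum_{j=0}^m I_j(\mathbf u)\,O_j(\mathbf v),\tag{2}$$
in which each $O_j$ is a product $B_1(v_1)\cdots B_m(v_m)$ of matrices with at most $D$ rows and columns. At level $0$ take $I_j(u)=\mathbf 1[u=j]$ and $O_j(v)=\omega(v)\mathbf 1[v=j]$.

*The decomposition.* Let $\ell\ge1$. Multiplying (2) over the $b$ cables of stack $t$ expresses that stack as $\sum_\alpha I^t_\alpha O^t_\alpha$. The index $\alpha\in\{0,\dots,m/b\}^b$ takes at most $D$ values. For a state $\sigma$ of $S_t$, with bridge factors $\phi_{t,i}$, define the matrix
$$N_t(\sigma)_{\alpha\alpha'}=\omega(\sigma)\sum_{\mathbf y,\mathbf z}O^{t-1}_\alpha(\mathbf y)\prod_{i=1}^m\phi_{t,i}(\sigma,y_i,z_i)\ I^t_{\alpha'}(\mathbf z).\tag{3}$$
Let $r_t$ be the vector with entries $\sum_{\mathbf y}O^t_\alpha(\mathbf y)$. In the open state the bridge factors are constants. Hence $N_t(00)=r_{t-1}l_t^{\top}$, where $l_t$ has entries
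$$\omega(00)\prod_i\phi_{t,i}(00)\sum_{\mathbf z}I^t_\alpha(\mathbf z).$$
In the closed states the tap factor $\psi_t$ does not depend on $v_t$. Put
$$C_t=\sum_{\sigma\ne00}\psi_t(\sigma)N_t(\sigma),\qquad A_t(v_t)=\omega(v_t)\big(C_t+\psi_t(00,v_t)\,r_{t-1}l_t^\top\big).$$
Then $F=I^0(\mathbf u)^\top A_1(v_1)\cdots A_m(v_m)\,r_m$. Grouping terms by the number $j$ of initial closed switches gives (2), with
$$I_j(\mathbf u)=I^0(\mathbf u)^\top\gamma_j,\qquad\gamma_j=C_1\cdots C_j\,r_j,\tag{4}$$
$$O_j(\mathbf v)=\omega(v_1)\cdots\omega(v_{j+1})\,\psi_{j+1}(00,v_{j+1})\ l_{j+1}^\top A_{j+2}(v_{j+2})\cdots A_m(v_m)\,r_m\quad(j<m),$$
and $O_m(\mathbf v)=\omega(v_1)\cdots\omega(v_m)$. Each $O_j$ is a matrix product of the required kind.

*The cost.* For each cable, in order of level, we compute the vectors $\gamma_j$ and the matrices of the $O_j$. The basic operation is a *contraction*. It takes a cable that has already been processed and matrices $B_i(u_i)$ of dimensions at most $D$, and computes
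$$\sum_{\mathbf u}I_j(\mathbf u)B_1(u_1)\cdots B_m(u_m)\qquad\text{for all }j.$$
At level $0$ the answer is $B_1(j)$. Otherwise, contract the $b$ cables of stack $0$, multiply their results for each $\alpha$, and take the linear combinations (4). This recursion involves at most $2K$ cables and $O(D^5)$ gates for each. So a contraction costs $O(D^6)$.

The sum in (3) is a product of $b$ sums, each pairing some $O_j$ of one smaller cable with some $I_{j'}$ of the next. Replacing each matrix $B_i(y_i)$ of $O_j$ by $\sum_{y_i}B_i(y_i)\phi_{t,i}(\sigma,y_i,z_i)$ turns this pairing into a contraction. Thus $O(m^2)=O(D)$ contractions give all $N_t(\sigma)$ and $l_t$. The remaining matrix arithmetic is cheaper, so each cable costs $O(D^7)$. There are at most $p$ cables.

Finally, $Z_{\mathcal T}$ is obtained by pairing $O_j$ with $I_j$ for the top cable through the bridges of the last switch, and summing over $j$ and the weighted states of that switch. No subtraction has been used. ∎

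### 4.3. The lower bound

The following argument is modelled on lower bounds for directed treewidth [JRST01].

**Proposition 4.4.** *Every junction graph covering $\mathcal T_{b,L}$ has at least $2^{K-1}$ nodes.*

*Proof.* Form a digraph on the sites. It has arcs in both directions between any two sites of a bridge, and an arc from the switch to the wire of each tap.

Every cable contains $m$ disjoint directed paths, the $i$th leading from $u_i$ to $v_i$. This is trivial at level $0$. At higher levels, path $i$ follows the $i$th paths of stacks $0,\dots,i-1$, passing between stacks directly from wire to wire. It then moves to $S_i$ and to $v_i$. No other path visits $S_i$.

The last switch provides arcs $v_i\to u_i$. So we obtain disjoint directed cycles $\Gamma_1,\dots,\Gamma_K$. Any two are joined by arcs in both directions. Indeed, for $i<j$ the top-level switch $S_i\in\Gamma_i$ shares a bridge with output $j$ of stack $i-1$, which lies on $\Gamma_j$.

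Let $\Omega$ be the set of outcomes in which every switch has state $01$ or $10$. Fix $\mathbf x\in\Omega$ and a node $n$ that it visits, with path context $\tau\subseteq\mathbf x$. Call a site *inside* if it is contained in $U_n$, and *remembered* if one of its variables is remembered at $n$. Lemma 3.4(1) gives two rules.

- If a site of a bridge meets $U_n$, then all three sites of the bridge are inside or remembered. This is because the bridge is active in $\mathbf x$, so some $c\in\mathcal F$ with $c\subseteq\mathbf x$ involves all their variables.
- If the switch of a tap is inside, then its wire is inside or remembered. This is because $\tau$ does not assign the switch, so $\tau$ is compatible with a context in which the tap is active.

Call a cycle *clear* at $n$ if none of its sites is remembered. By the two rules, if one clear cycle meets $U_n$, then all clear cycles lie in $U_n$.

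At a root every cycle is clear, so some root has all cycles in its scope. Suppose $\mathbf x$ visits a node with at least two clear cycles, all in its scope. One of them, say $\Gamma$, avoids the pivot. Pass to a child visited by $\mathbf x$ whose scope meets $\Gamma$. The new path context assigns no variable of $\Gamma$, so $\Gamma$ is clear there. Hence all cycles that are clear at the child lie in its scope.

Scopes shrink, so we eventually reach a node with at most one clear cycle. At least $K-1$ sites are remembered at that node.

Under the uniform distribution on $\Omega$, the sites are independent and each of their variables is a fair bit. A node with $K-1$ remembered sites is therefore visited by at most a fraction $2^{-(K-1)}$ of $\Omega$. Every outcome in $\Omega$ visits such a node. ∎

*Proof of Theorem 1.1.* Take $b=\lfloor L/\ln L\rfloor$ and let $L\to\infty$. By (1), $\ln p\sim\frac12L^2\ln L$. Hence
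$$\ln K\sim L\ln L\sim\sqrt{\ln p\,\ln\ln p}\qquad\text{and}\qquad K^{7b}=p^{o(1)}.$$
Apply Propositions 3.2, 4.3 and 4.4. ∎

**Remark 4.5.** Consider an algorithm that branches on variables, splits subproblems into connected components, and reuses subproblems with the same variables and the same surviving contexts [Da01, DM07]. Its trace is a junction graph satisfying the conclusion of Lemma 3.4(1). The proof above used nothing else, so the algorithm solves at least $2^{K-1}$ subproblems. The bound does not apply to algorithms that branch on compound events, such as whether a switch is open.

**Remark 4.6.** A staged tree model that does not contain $\mathcal M(\mathcal T_{b,L})$ meets it in a proper subvariety. There are finitely many sequential trees on $\mathcal R$. So almost every single distribution in $\mathcal M(\mathcal T_{b,L})$ lies in no decomposable CSmodel with fewer than $2^{K-1}$ stages.

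### 4.4. Long contexts

**Proposition 4.7.** *For each $m\ge3$ there is a binary CStree on $\Theta(m^3)$ variables with $\operatorname{circ}(\mathcal T)=O(m^4)$ and $\operatorname{dec}(\mathcal T)\ge2^{m-2}$.*

*Proof.* Let independent variables $Y_e$ record the winners of the games $e$ of a round-robin tournament on $[m]$. Let $c_i$ be the context in which $i$ wins all its games. Let $c_{ij}$ be the context in which $j$ is the smallest player that beats $i$. For each player $i$ and each game $e$, add a variable $W_{i,e}$. Its stages are defined by the $c_{ij}$ and by the contexts $c_i\cup\{Y_e=a\}$.

Read the games in the order $12,13,23,14,24,34,\dots$, so that each player meets its opponents in increasing order. Apart from the newest player, at most one player who has played is unbeaten. Keeping track of these two gives a circuit of size $O(m^3)$ for
$$\sum_{\mathbf y}\prod_e\omega_e(y_e)\prod_i\eta_{i,j(i)},$$
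where $\omega_e$ and $\eta$ are arbitrary weights and $j(i)$ is the smallest player beating $i$, or $\infty$.

Now sum out the $W_{i,e}$ and split $Z_{\mathcal T}$ into $m+1$ parts, according to which player, if any, is unbeaten. Each part has the displayed form. The case is enforced by setting some $\eta$'s to zero, and the factors of the $W_{i,e}$ for an unbeaten $i$ are absorbed into the $\omega_e$. This gives a circuit of size $O(m^4)$.

For the lower bound, follow any outcome through a junction graph covering $\mathcal T$. While the path context assigns at most $m-2$ games, two players have not lost, and their mutual game is unassigned. Suppose the current scope contains that game. By Lemma 3.4(1), it then contains all unassigned games, and all assigned games are remembered. We can thus start at a root with this property and preserve it until $m-2$ games are assigned. So every outcome visits a node with $m-2$ remembered variables, and there are at least $2^{m-2}$ nodes. ∎

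## 5. Optimality of the separation

### 5.1. Setup

Let $\mathcal T$ have $p\ge2$ variables with at most $d$ states each, and suppose each $c\in\mathcal F$ has at most $\beta$ literals. Fix a circuit of size $s$, and consider only its gates of nonempty scope. Put
$$k=\lceil200\,\beta d^\beta\log_2s\rceil,\qquad h=k^{17}\exp\big(10\sqrt{\ln p\,\ln k}\big).$$
Since $s\ge2p$, we have $k\ge800$ and $k\ge400\ln p$.

Given a context $\tau$, the variables outside its support are *free*. The graph $G_\tau$ joins two free variables if they occur in a common $c\in\mathcal F$ compatible with $\tau$. Our goal is the following separator theorem.

**Proposition 5.1.** *Let $W$ be the set of free variables of a context, with $|W|\ge2$. There is a decision tree on $W$, with one answer at each vertex marked as expected, such that every branch has at most $h$ unexpected answers and extends the context to some $\tau^*$ for which all components of $G_{\tau^*}$ have at most $\frac56|W|$ vertices.*

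We need two lemmas. The first extracts cuts from the circuit.

**Lemma 5.2.** *For every context $\tau$ there is a binary tree with leaf set $[p]$ with the following properties. Each edge carries a gate $g$ such that $U_g$ is the set of leaves below the edge and $\rho_g$ is compatible with $\tau$. It also carries a set $H_g$ of at most $k$ free variables. If $c\in\mathcal F$ is compatible with $\tau$ and misses $H_g$, and $v\in\operatorname{supp}c$ is free, then every variable of $c$ separated from $v$ by the edge lies in $\operatorname{supp}\rho_g$ and is not free.*

*Proof.* Say that $c\in\mathcal F$ *crosses* $g$ if it is compatible with $\tau$ and $\operatorname{supp}c\setminus\operatorname{supp}\rho_g$ meets both $U_g$ and its complement. Call $g$ *bad* if $\rho_g$ has more than $\log_2s$ free variables, or if more than $d^\beta\ln s$ crossing contexts have pairwise disjoint sets of free variables.

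An outcome that uses $g$ contains $\rho_g$, and by Lemma 2.2 it contains no crossing context. So a uniformly random extension of $\tau$ uses a given bad gate with probability less than $1/s$. Take an extension that uses no bad gate, and reduce its parse tree to a binary tree on its $\lambda$-leaves.

For a gate of this tree, every crossing context has a free variable. Choose a maximal family of crossing contexts with disjoint sets of free variables. Let $H_g$ consist of their free variables and those of $\rho_g$. Then $|H_g|\le k$. A context missing $H_g$ does not cross $g$, and none of its free variables lies in $\operatorname{supp}\rho_g$. The claim follows. ∎

The second lemma uses ball growing, as in [Aw85]. Given partitions $\Pi_1,\dots,\Pi_R$ of $[p]$, let $\operatorname{dist}(u,v)$ be the number of them that separate $u$ from $v$.

**Lemma 5.3.** *Let $q\ge2$ be an integer, $R=q^2k^6$, $Y\subseteq[p]$, and $w_1,\dots,w_R\ge0$. There are $Y'\subseteq Y$ and $I\subseteq[R]$ with*
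$$|Y'|\le|Y|/q,\qquad\sum_{i\in I}w_i\le\frac{24k^3}{R}\sum_{i=1}^Rw_i,$$
*and with the following property. Every sequence in $Y$ whose ends have distance at least $R/(2k)$ has a segment whose interior lies in $Y'$ and whose ends have distance at least $k$ and are separated by some $\Pi_i$ with $i\in I$.*

*Proof.* Choose $z\in Y$, and let $B_j$ be the set of remaining points within distance $jk$ of $z$. Take the least $j$ with $|B_{j+1}|\le(1+\frac1{2q})|B_j|$, so that $j\le4q\ln p$. Give all points of $B_{j+1}$ the *center* $z$, and put $B_{j+1}\setminus B_j$ into the *wall*. Remove $B_{j+1}$ and repeat.

The wall has at most $|Y|/(2q)$ points. Each point is within distance $qk^2$ of its center. Points outside the wall with different centers have distance greater than $k$.

Let $E_i$ be the set of points that $\Pi_i$ separates from their centers. Then $\sum_i|E_i|\le qk^2|Y|$. Put $t=R/(6k)\ge k$. Call $i$ *cheap* if each of $w_i$ and $|E_i|$ is at most $4/t$ times the corresponding total. Fewer than $t/2$ indices are not cheap. So each pair at distance at least $t$ is separated by at least $R/(12k)$ cheap indices.

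Greedy selection gives a set $I$ of at most $24k\ln p+1\le k^2$ cheap indices that separates all such pairs. Let $Y'$ be the wall together with the $E_i$ for $i\in I$. Both size bounds follow.

Consider a sequence as in the statement, so its ends have distance at least $3t$. If it lies in $Y'$, take all of it. Otherwise let $u$ and $v$ be its first and last terms outside $Y'$. If the ends of the part up to $u$, or of the part from $v$ on, have distance at least $t$, take that part.

In the remaining case $\operatorname{dist}(u,v)\ge t$, so some $i\in I$ separates $u$ and $v$. It then separates two terms that are consecutive among those outside $Y'$. Neither lies in $E_i$, so their centers differ. Neither lies in the wall, so their distance exceeds $k$. ∎

### 5.2. The separator theorem

Querying $H_g$ need not disconnect anything, since contexts through $H_g$ may survive the answers. We show instead that a large component would force a connected set with distant points to exist inside a smaller and smaller region.

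*Proof of Proposition 5.1.* Put
$$q=\big\lceil e^{\sqrt{\ln p\ln k}}\big\rceil,\quad L=\big\lceil\sqrt{\ln p/\ln k}\,\big\rceil,\quad R=q^2k^6,\quad m_\ell=k^{8\ell+1},\quad M=3Rm_L .$$
The strategy proceeds in rounds. Each round queries a set of variables called its *class*. The classes are disjoint, and their total size will be at most $M$.

*Preparing a round.* We use multiplicative weights [LW94]. A gate has weight $0$ if $\rho_g$ is incompatible with the current context. Otherwise its weight is $2^j$, where $j$ is the number of classes so far that $\rho_g$ meets. Let $\Phi$ be the total weight. Initially $\Phi\le s$. Always $\Phi\ge1$, because the output gate has $\rho_g=\varnothing$.

Call a literal on a free variable *popular* if the gates with that literal in $\rho_g$ have total weight more than $\Phi/(dM)$. Before each round, as long as there is a popular literal, query its variable and expect that literal. An unexpected answer multiplies $\Phi$ by at most $1-1/(dM)$, and an expected one does not increase $\Phi$.

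Once no literal is popular, querying a class $S$ multiplies $\Phi$ by at most $1+|S|/M$. So, as long as the classes have total size at most $M$, we have $\Phi\le es$. Each compatible $\rho_g$ then meets at most $\log_2(es)$ classes. Also, there are at most $dM\ln(es)$ unexpected answers outside the classes. Marking answers within classes arbitrarily, a branch has at most $kM\le h$ unexpected answers.

*A round.* Take the tree of Lemma 5.2 for the current context, cut some edges, and query the union of their sets $H_g$. This union is the class. The cuts divide the tree, and hence the variables, into *pieces*. For a piece $P$, let $H(P)$ be the union of the $H_g$ over its incident cuts. Let $\operatorname{bag}(P)$ consist of the variables of $P$ and the supports of these $\rho_g$.

A round *for $Q$*, where $Q$ is a set of variables from earlier classes, makes at most $2|Q|$ cuts, so that each piece has at most one leaf in $Q$ and at most three incident cuts. To do this, take the subtree spanned by $Q$ and cut once on each maximal unbranched path. In such a round,
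$$Q\cap\operatorname{bag}(P)\text{ meets at most }3\log_2(es)+1<k\text{ classes.}\tag{5}$$

*The phases.* Phase $\ell\in\{0,\dots,L\}$ consists of $R$ rounds, with classes $S_1,\dots,S_R$ of size at most $m_\ell$ and partitions into pieces $\Pi_1,\dots,\Pi_R$. It comes with a set $Y_\ell$ of size at most $p/q^\ell$.

In phase $0$ we put $Y_0=W$. Each round cuts one edge with at most $\frac23|W|$ variables of $W$ on either side.

After phase $\ell<L$, play $k$ auxiliary rounds for $S_1\cup\dots\cup S_R$. Let $Q_i$ be the union of the sets $H(P)$ over all pieces of these rounds whose bags meet $S_i$. Each round has at most $2Rm_\ell$ pieces, so (5) gives
$$\sum_i|Q_i|\le k\cdot2Rm_\ell\cdot k\cdot3k .$$
Apply Lemma 5.3 to $Y_\ell$ and the partitions of phase $\ell$, with $w_i=|Q_i|$. Put $Y_{\ell+1}=Y'$ and $Q'=\bigcup_{i\in I}Q_i$, so that $|Q'|\le144k^6m_\ell$.

Phase $\ell+1$ consists of $R$ rounds for $Q'$. Their classes have size at most $288k^7m_\ell\le m_{\ell+1}$. The auxiliary classes have total size at most $2k^2Rm_\ell\le Rm_{\ell+1}$. By induction, the classes stay within the budget $M$.

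*Correctness.* Fix a branch, with final context $\tau^*$ and graph $G=G_{\tau^*}$. Call $c\in\mathcal F$ *live* if it is compatible with $\tau^*$. A connected set $C$ of $G$ *touches* a variable if some live context involves that variable and a vertex of $C$. Lemma 5.2 gives two facts about every round.

(a) A live context that involves vertices of $G$ in different pieces meets the class of the round.

(b) A live context that involves a vertex of $G$ in $P$ and misses $H(P)$ has support in $\operatorname{bag}(P)$, and all its vertices of $G$ lie in $P$. Hence a connected set that meets $P$ and does not touch $H(P)$ touches only variables of $\operatorname{bag}(P)$.

Call a set *wide* in a phase if two of its points have distance at least $R/(2k)$ for the partitions of that phase. Suppose $G$ has a component with more than $\frac56|W|$ vertices. Each partition of phase $0$ separates at least a sixth of its pairs, so it is wide in phase $0$.

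We claim that a connected subset of $Y_\ell$ that is wide in phase $\ell$ yields a connected subset of $Y_{\ell+1}$ that is wide in phase $\ell+1$. Since $|Y_L|\le1$, this gives a contradiction.

First, apply Lemma 5.3 to a path between two distant points of the set. By (a), adjacent vertices have distance at most $\beta<k$. So the interior $C$ of the resulting segment is a nonempty connected subset of $Y_{\ell+1}$. Again by (a), $C$ touches at least $k$ classes of phase $\ell$, among them some $S_i$ with $i\in I$.

Next, fix an auxiliary round. We show that $C$ touches $H(P)$ for some piece $P$ whose bag meets $S_i$. Suppose not, and take a live $c$ involving some $y\in S_i$ and some $v\in C$. Walk through the tree from the piece of $y$ to the piece of $v$. Whenever $y$ is in the bag of the current piece $P$, the context $c$ misses $H(P)$. By Lemma 5.2, $y$ then lies in $\operatorname{supp}\rho_g$ for the next cut, and so in the next bag. Thus $y$ lies in the bag of the piece of $v$. By (b), $C$ touches only variables of that bag, contrary to (5).

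It follows that $C$ touches variables $y_1,\dots,y_k\in Q'$ from $k$ different classes. Choose live contexts $c_j$ involving $y_j$ and vertices $v_j\in C$. Together they meet at most $k\beta\le R/2$ classes of phase $\ell+1$. In each other round of that phase, (b) puts $y_j$ in the bag of the piece of $v_j$. By (5), the $v_j$ are then not all in one piece. So some $v_j$ is separated from $v_1$ in at least $R/(2k)$ rounds, and $C$ is wide in phase $\ell+1$. ∎

*Proof of Theorem 1.2.* We build a junction graph recursively from pairs $(\tau,W)$, where $W$ is a union of components of $G_\tau$, starting with $(\varnothing,[p])$. If $|W|=1$, we query its variable.

Otherwise, extend $\tau$ arbitrarily to all variables outside $W$. This does not affect the compatible contexts that meet $W$. Take the decision tree of Proposition 5.1 and then discard the extension. The inner vertices of this tree become nodes, whose scopes are the variables of $W$ not yet queried. At each leaf, recurse on the remaining components in $W$.

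Each node has a single path context, and its scope is a union of components for that context. By Lemma 3.4(2), the junction graph covers $\mathcal T$.

As in [EH89], a branch of a decision tree is determined by the positions and values of its unexpected answers. So each decision tree has at most $(dp)^h$ leaves, and each leaf causes at most $p$ recursive calls. The recursion has depth at most $6\ln p+2$. Therefore
$$\ln\operatorname{dec}(\mathcal T)\le k^2h=k^{19}\exp\big(10\sqrt{\ln p\,\ln k}\big).$$
For bounded $d,\beta$ and $s=\operatorname{circ}(\mathcal T)$ we have $k=O(\ln s)=O(p)$. This gives the first assertion. The second is Proposition 4.7. ∎

**Remark 5.4.** For circuits of polynomial size, the optimal constant in front of $\sqrt{\ln p\,\ln\ln p}$ lies between $1$ and $10$. We do not know its value. We also do not know whether balanced covers of quasi-polynomial size always exist in this case if each vertex may ask an arbitrary question about a bounded number of variables.

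## References

[ACMS20] A. Amarilli, F. Capelli, M. Monet, P. Senellart. Connecting knowledge compilation classes and width parameters. *Theory Comput. Syst.* 64 (2020).

[ADV24] Y. Alexandr, E. Duarte, J. Vill. Decomposable context-specific models. *SIAM J. Appl. Algebra Geom.* 8 (2024).

[Aw85] B. Awerbuch. Complexity of network synchronization. *J. ACM* 32 (1985).

[BFGK96] C. Boutilier, N. Friedman, M. Goldszmidt, D. Koller. Context-specific independence in Bayesian networks. *UAI* (1996).

[BLRS17] P. Beame, J. Li, S. Roy, D. Suciu. Exact model counting of query expressions: limitations of propositional methods. *ACM Trans. Database Syst.* 42 (2017).

[CSH08] V. Chandrasekaran, N. Srebro, P. Harsha. Complexity of inference in graphical models. *UAI* (2008).

[Da01] A. Darwiche. Recursive conditioning. *Artificial Intelligence* 126 (2001).

[Da03] A. Darwiche. A differential approach to inference in Bayesian networks. *J. ACM* 50 (2003).

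[DG20] E. Duarte, C. Görgen. Equations defining probability tree models. *J. Symbolic Comput.* 99 (2020).

[DM07] R. Dechter, R. Mateescu. AND/OR search spaces for graphical models. *Artificial Intelligence* 171 (2007).

[DS22] E. Duarte, L. Solus. Representation of context-specific causal models with observational and interventional data. arXiv:2101.09271.

[EH89] A. Ehrenfeucht, D. Haussler. Learning decision trees from random examples. *Inform. and Comput.* 82 (1989).

[GS18] C. Görgen, J. Q. Smith. Equivalence classes of staged trees. *Bernoulli* 24 (2018).

[JRST01] T. Johnson, N. Robertson, P. Seymour, R. Thomas. Directed tree-width. *J. Combin. Theory Ser. B* 82 (2001).

[JS82] M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29 (1982).

[KBG10] J. Kwisthout, H. Bodlaender, L. van der Gaag. The necessity of bounded treewidth for efficient inference in Bayesian networks. *ECAI* (2010).

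[LS88] S. Lauritzen, D. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. *J. Roy. Statist. Soc. Ser. B* 50 (1988).

[LW94] N. Littlestone, M. Warmuth. The weighted majority algorithm. *Inform. and Comput.* 108 (1994).

[PGD14] R. Peharz, R. Gens, P. Domingos. Learning selective sum-product networks. *ICML Workshop on Learning Tractable Probabilistic Models* (2014).

[PZ03] D. Poole, N. L. Zhang. Exploiting contextual independence in probabilistic inference. *J. Artificial Intelligence Res.* 18 (2003).

[RS95] N. Robertson, P. Seymour. Graph minors XIII: the disjoint paths problem. *J. Combin. Theory Ser. B* 63 (1995).
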